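\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}
\usepackage{cite}
\usepackage[boxruled]{algorithm2e}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\conv}{\mathrm{conv}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Near-stationary points of semialgebraic functions\\ at the stochastic convex rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy~\cite{DD18} showed that $T$ stochastic subgradients of a Lipschitz convex function yield a near-stationary point of accuracy $\widetilde O(T^{-1/2})$. We show that this rate does not require convexity. Over a compact convex semialgebraic set, and under the usual second moment assumption, a single method attains the rate $O(\sqrt{\log T/T})$ on every Lipschitz semialgebraic function. The constant depends on the function; the exponent does not, and it is optimal. Within a known semialgebraic family, $(\delta,\varepsilon)$-Goldstein stationarity costs $O(\varepsilon^{-2}\log\frac{1}{\varepsilon\delta})$ subgradients, with a constant polynomial in the dimension and the number of parameters. These two bounds count only oracle calls. For bounded stochastic subgradients, we also give a local method with cheap steps and the asymptotic rate $T^{-1/2+o(1)}$.
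\end{abstract}

\section{Introduction}

In stochastic optimization, the known cost of reaching approximate stationarity depends sharply on convexity. For smooth convex functions, the gradual regularization technique of Allen-Zhu~\cite{AZ} produces a gradient of norm $\varepsilon$ from $\widetilde O(\varepsilon^{-2})$ samples, and this is nearly optimal~\cite{Foster}. Davis and Drusvyatskiy~\cite{DD18} obtained the same rate for nonsmooth convex functions, where one asks for a point near a nearly stationary one. Without convexity, the bound rises to $O(\varepsilon^{-4})$ for smooth and weakly convex functions~\cite{DD19}, with a matching lower bound~\cite{Arjevani}. For general Lipschitz functions, near-stationarity can require exponentially many queries in the dimension~\cite{KS}.

It is natural to attribute this gap to convexity. The hard nonconvex instances, however, become more complicated as the query budget grows. They say little about an objective given by a fixed finite formula. In this work, we show that all semialgebraic objectives admit the convex rate, with no assumption of smoothness, regularity, growth, or genericity.

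Our target is the problem
\begin{equation}\label{eqn:problem}
\min_{x\in\cX}~g(x),
\end{equation}
where $\cX\subset\R^d$ is a compact convex set of diameter at most $D$ and $g\colon\R^d\to\R$ is $L$-Lipschitz. The function $g$ is seen only through a stochastic subgradient oracle, described in Section~\ref{sec:guarantees}. We write $\partial g$ for the Clarke subdifferential, and $T_\cX$ and $N_\cX$ for the tangent and normal cones. We measure \emph{near-stationarity} by
$$\sigma_\lambda(x):=\min\left\{\lambda^{-1}\|x-\hat x\|+\|v\|~:~\hat x\in\cX,~v\in\partial g(\hat x)+N_\cX(\hat x)\right\}.$$
Thus $\sigma_\lambda(x)\le\varepsilon$ places $x$ within distance $\lambda\varepsilon$ of an $\varepsilon$-stationary point of~\eqref{eqn:problem}. Let $\varphi$ be the sum of $g$ and the indicator function of $\cX$, and let $\varphi_\lambda(x)=\min_y\{\varphi(y)+\frac{1}{2\lambda}\|y-x\|^2\}$ be its Moreau envelope. For convex $g$, the quantity $\sigma_\lambda(x)$ is within a factor of two of $\|\nabla\varphi_\lambda(x)\|$, the measure used in~\cite{DD18}.

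We will also use the weaker notion of Goldstein~\cite{Goldstein}. For a Lipschitz function $f$, set $\partial_\delta f(x):=\conv\bigcup_{\|y-x\|\le\delta}\partial f(y)$. We account for the constraint through the exact penalty $h:=2L\,\dist(\cdot\,;\cX)$ and define the \emph{Goldstein residual}
$$\cR_\delta(x):=\dist\big(0;\,\partial_\delta g(x)+\partial_\delta h(x)\big).$$
The term $\partial_\delta h(x)$ vanishes at points of $\cX$ farther than $\delta$ from the boundary.

We prove three upper bounds. The first two need only a second moment bound on the oracle.
\begin{enumerate}
\item Suppose that $g$ lies in a known family with $p$ real parameters, described by $\ell$ polynomials of degree at most $m$. Then
$$O\left(dp\Big(\log\big(2+\tfrac{L}{\varepsilon}+\tfrac{D}{\delta}\big)+p\log(\ell m)\Big)\cdot\frac{L^2}{\varepsilon^2}\right)$$
oracle calls suffice to ensure $\EE\,\cR_\delta(\bar x)\le\varepsilon$ (Theorem~\ref{thm:family}). For weakly convex $g$, the same holds for the gradient of the Moreau envelope, with the weak convexity constant entering only the logarithm.
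\item Suppose that $\cX$ is semialgebraic. Then one method, which knows only $\cX$, $L$, and the budget $T$, achieves $\EE\,\sigma_\lambda(\bar x)=O(\sqrt{\log T/T})$ for \emph{every} semialgebraic $g$, even when $\lambda$ is polynomially small in $T$ (Theorem~\ref{thm:main}). The constant depends on the problem. The result extends to nonmonotone semialgebraic variational inequalities (Corollary~\ref{cor:vi}).
\item Suppose that the oracle is bounded and available on all of $\R^d$, and that $g$ and $\cX$ are definable in a polynomially bounded o-minimal structure. Then a local method, whose steps use vector operations and projections, reaches $\sigma_\lambda(\bar x)\le\varepsilon$ with high probability in $\varepsilon^{-2-o(1)}$ steps as $\varepsilon\to0$ (Theorem~\ref{thm:local} and Corollary~\ref{cor:local}).
\end{enumerate}
Theorem~\ref{thm:lower} shows that the dependence on $(\varepsilon,\delta)$ in the first bound is optimal when $\delta/D\le\varepsilon/L$, and that the exponent in the other two cannot be improved. The first two methods solve a fixed point problem between queries, so they bound oracle complexity only. In all three results it is $g$ itself that must be semialgebraic or definable; the noise needs no such structure. An expectation of semialgebraic losses under an arbitrary distribution is not covered.

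Let us compare with earlier work. For general Lipschitz functions, Goldstein stationarity costs $\Theta(\delta^{-1}\varepsilon^{-3})$ queries in high dimension~\cite{Zhang,CMO,Kornowski}; see~\cite{BK} for constrained problems. On definable functions, the stochastic subgradient method is known to converge subsequentially to critical points~\cite{DDKL}. The closest quantitative result is that of Chzhen and Schechtman~\cite{CS}. They analyze the deterministic subgradient method on semialgebraic functions and bound the squared gradients along nearby strata by $O(T^{-2/(3R+8)})$, where $R\le d$ depends on the stratification. With exact oracles, nearly linear local rates hold near minimizers having suitable growth and structure~\cite{DJ,KL}. We do not analyze the plain subgradient method, and our bounds, unlike those of~\cite{DD18}, depend on the dimension.

\subsection{Convergence Guarantees}\label{sec:guarantees}

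We use the oracle model of~\cite{DD18}, with the Clarke subdifferential in place of the convex one. Let $P$ be a probability measure on a space $\Omega$.
\begin{enumerate}
\item[(A1)] Independent samples $\xi_1,\xi_2,\ldots$ from $P$ are available.
\item[(A2)] A measurable map $G\colon\cX\times\Omega\to\R^d$ satisfies $\EE_\xi[G(x,\xi)]\in\partial g(x)$ for each $x\in\cX$.
\item[(A3)] The function $g$ is $L$-Lipschitz, and $\EE_\xi\|G(x,\xi)\|^2\le L^2$ for each $x\in\cX$.
\end{enumerate}
A function is \emph{semialgebraic} if its graph is described by a Boolean formula in the signs of finitely many polynomials. More generally, \emph{definable} will refer to a fixed o-minimal structure on the real field; see~\cite{vdD,vdDM} for the definition and for the monotonicity, cell decomposition, and definable choice theorems. The semialgebraic and the globally subanalytic sets form such structures. Both are \emph{polynomially bounded}, which implies that a definable function $\omega\ge0$ with $\omega(0^+)=0$ satisfies $\omega(\delta)\le\delta^\alpha$ for some $\alpha>0$ and all small $\delta$.

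We will repeatedly use that $\partial h(y)=\{v\in N_\cX(y):\|v\|\le2L\}$ for $y\in\cX$, while $\|\nabla h(y)\|=2L$ for $y\notin\cX$. Our first lemma explains why the dependence on $\delta$ is decisive: Goldstein stationarity at a polynomially small radius implies near-stationarity.

\begin{lem}[From Goldstein stationarity to near-stationarity]\label{lem:transfer}~
\begin{enumerate}
\item[(a)] If $g+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$, then all $x\in\cX$ and $\delta\le L/\rho$ satisfy
$$\|\nabla\varphi_{1/(2\rho)}(x)\|\le4\cR_\delta(x)+7\sqrt{\rho L\delta}.$$
\item[(b)] If $g$ and $\cX$ are definable in a polynomially bounded structure, then there are $\alpha,\delta_0>0$ such that all $x\in\cX$, $\delta\le\delta_0$, and $\lambda\le1$ satisfy
$$\sigma_\lambda(x)\le\cR_\delta(x)+\delta^\alpha/\lambda.$$
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $y$ minimize $g+\rho\|\cdot-x\|^2$ over $\cX$ and set $s=\|y-x\|$, so that $\|\nabla\varphi_{1/(2\rho)}(x)\|=2\rho s$. Strong convexity gives $g(y)+\frac32\rho s^2\le g(x)$. For $\zeta\in\partial_\delta g(x)$ and $v\in\partial_\delta h(x)$, averaging the subgradient inequalities at points within $\delta$ of $x$ yields
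$$g(y)\ge g(x)+\langle\zeta,y-x\rangle-2L\delta-\rho s^2-\rho\delta^2,\qquad 0\ge\langle v,y-x\rangle-2L\delta.$$
Choose $\zeta+v$ of minimal norm and combine the three inequalities. The result is $\frac\rho2s^2\le\cR_\delta(x)s+5L\delta$, whence $2\rho s\le4\cR_\delta(x)+\sqrt{40\rho L\delta}$.

(b) Let $\Gamma$ be the graph of $\partial g+\partial h$. Let $\omega(\delta)$ be the supremum of
$$\min_{(\hat x,\hat w)\in\Gamma}~\|x-\hat x\|+\|w-\hat w\|$$
over $x\in\cX$ and $w\in\partial_\delta g(x)+\partial_\delta h(x)$. The maps $\partial g$ and $\partial h$ are bounded, with closed graphs and convex values. Compactness and Carath\'eodory's theorem therefore give $\omega(0^+)=0$. Since $\omega$ is definable, $\omega(\delta)\le\delta^\alpha$ for all small $\delta$. Now take $w$ of minimal norm and a corresponding pair $(\hat x,\hat w)$. If $\hat x\in\cX$, this pair is feasible in the definition of $\sigma_\lambda(x)$, and the claim follows. Otherwise $\|\hat w\|\ge L$, and then $\sigma_\lambda(x)\le L\le\cR_\delta(x)+\delta^\alpha$.
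\end{proof}

We now describe the method. Call a continuous field $V\colon\cX\to\R^d$ \emph{admissible} if $\|V(x)\|\le1$ and $V(x)\in T_\cX(x)$ for all $x\in\cX$. Algorithm~\ref{alg:fields} keeps weights on a countable list of admissible fields, queries a point at which they cancel, and rewards the fields that point downhill there. The use of a fixed point to conserve the total weight comes from defensive forecasting~\cite{VTS} and $\Phi$-regret minimization~\cite{GGM}; in one dimension the scheme is close to probabilistic bisection~\cite{Horstein}. A noiseless relative of our conclusion is the observation of Komargodski, Naor, and Yogev~\cite{KNY} that succinctly described total search problems have low query complexity.

\smallskip
\begin{algorithm}[H]
\KwData{Admissible fields $V_j$, weights $w_j>0$ with $\sum_jw_j\le1$, rate $\beta>0$, budget $T$.}
Set $w_{j,1}=w_j$ for all $j$.

{\bf Step} $t=1,\ldots,T$:
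\begin{equation*}
\left\{\begin{aligned}
&\textrm{Find }x_t\in\cX\textrm{ with }\textstyle\sum_jw_{j,t}V_j(x_t)=0\\
&\textrm{Set }G_t=G(x_t,\xi_t)\textrm{ if its norm is at most }\tfrac{1}{2\beta},\textrm{ and }G_t=0\textrm{ otherwise}\\
&\textrm{Set }w_{j,t+1}=w_{j,t}\big(1-\beta\langle V_j(x_t),G_t\rangle\big)\textrm{ for all }j
\end{aligned}\right\}
\end{equation*}
{\bf Return:} $\bar x$ drawn uniformly from $x_1,\ldots,x_T$.
\caption{Aggregation of descent fields}\label{alg:fields}
\end{algorithm}
\smallskip

\begin{lem}[No field descends for long]\label{lem:regret}
Algorithm~\ref{alg:fields} is well defined. Setting $\zeta(x):=\EE_\xi[G(x,\xi)]$, we have for every $j$ the estimate
$$-\EE\langle V_j(\bar x),\zeta(\bar x)\rangle\le\frac{\log(1/w_j)}{\beta T}+3\beta L^2.$$
\end{lem}
\begin{proof}
Each update multiplies a weight by a number in $[\frac12,\frac32]$. Hence $\bar V=\sum_jw_{j,t}V_j$ is continuous and satisfies $\bar V(x)\in T_\cX(x)$. By Brouwer's theorem, the map $x\mapsto\proj_\cX(x+\bar V(x))$ has a fixed point. At that point $\bar V(x)\in N_\cX(x)\cap T_\cX(x)=\{0\}$, so $x_t$ exists. Taking the lexicographically smallest zero makes it measurable.

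By the choice of $x_t$, the update preserves $\sum_jw_{j,t}$. In particular $w_{j,T+1}\le1$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ then gives
$$\log(1/w_j)\ge\sum_{t=1}^T\Big(-\beta\langle V_j(x_t),G_t\rangle-\beta^2\|G_t\|^2\Big).$$
Conditionally on the past, (A3) yields $\EE\|G_t\|^2\le L^2$ and $\|\EE G_t-\zeta(x_t)\|\le2\beta L^2$. Take expectations and divide by $\beta T$.
\end{proof}

It remains to find a short list that contains a good descent field for each candidate $g$. Fix $\delta>0$ and $\theta\in(0,1]$. Choose a $\frac\delta4$-net $\mathcal C\subset\cX$ of $\cX$ and a $\theta$-net $\mathcal U$ of the unit ball, and set $\mathcal T=\{j\theta L: j\in\mathbb Z,\ |j|\le\lceil1/\theta\rceil\}$. We may assume
\begin{equation}\label{eqn:nets}
|\mathcal C|\le(1+8D/\delta)^d,\qquad|\mathcal U|\le(3/\theta)^d,\qquad|\mathcal T|\le5/\theta.
\end{equation}
Define
$$s_g(c,u):=\sup\{\langle\zeta,u\rangle~:~\zeta\in\partial g(y),~\|y-c\|<\delta/2\},$$
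and define $s_h$ in the same way. The \emph{$(\delta,\theta)$-signature} of $g$ is the set of triples $(c,u,t)\in\mathcal C\times\mathcal U\times\mathcal T$ with $s_g(c,u)\le t$. The next two lemmas show that the signature determines a descent field, and that there are few signatures.

\begin{lem}[Descent field of a signature]\label{lem:field}
To each signature one can assign an admissible field $V$ such that every $L$-Lipschitz $g$ with that signature satisfies
$$\langle V(x),\zeta\rangle\le-\cR_\delta(x)+4\theta L\qquad\textrm{for all }x\in\cX,~\zeta\in\partial g(x).$$
\end{lem}
\begin{proof}
The signature determines the least element $\bar s(c,u)$ of $\mathcal T$ that is at least $s_g(c,u)$, and $\bar s\le s_g+\theta L$. For each $c\in\mathcal C$, let $u_c$ minimize $\bar s(c,\cdot)+s_h(c,\cdot)$ over $\mathcal U$. Let $\{\chi_c\}$ be a continuous partition of unity on $\cX$ with $\chi_c(x)=0$ whenever $\|x-c\|\ge3\delta/8$. With $\gamma=\delta/8$, set
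$$V(x):=\sum_{c\in\mathcal C}\chi_c(x)\,\frac{\proj_\cX(x+\gamma u_c)-x}{\gamma}.$$
This field is admissible. Fix $x\in\cX$, $\zeta\in\partial g(x)$, and $c$ with $\chi_c(x)>0$. It suffices to prove the claimed bound for the corresponding quotient.

Let $w$ be the element of minimal norm in $\partial_\delta g(x)+\partial_\delta h(x)$. Set $u^*=-w/\|w\|$, or $u^*=0$ if $w=0$. The ball of radius $\delta/2$ around $c$ lies within $\delta$ of $x$, so $s_g(c,u^*)+s_h(c,u^*)\le-\cR_\delta(x)$. The left side is $3L$-Lipschitz in $u^*$. Passing to the net $\mathcal U$ and rounding, we deduce
\begin{equation}\label{eqn:uc}
s_g(c,u_c)+s_h(c,u_c)\le-\cR_\delta(x)+4\theta L.
\end{equation}
Next set $y=\proj_\cX(x+\gamma u_c)$ and write $(y-x)/\gamma=u_c-v$ with $v\in N_\cX(y)$. Since $\langle v,y-x\rangle\ge0$, we have $\|v\|^2\le\langle u_c,v\rangle$. Let $v'=Lv/\|v\|$, or $v'=0$ if $v=0$. Then $v'\in\partial h(y)$ and $\|y-c\|<\delta/2$. Therefore
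$$\langle u_c-v,\zeta\rangle\le\langle u_c,\zeta\rangle+L\|v\|\le\langle u_c,\zeta\rangle+\langle u_c,v'\rangle\le s_g(c,u_c)+s_h(c,u_c).$$
Combining this with~\eqref{eqn:uc} completes the proof.
\end{proof}

We say that a family $\cG=\{g_a\}_{a\in A}$ of $L$-Lipschitz functions has \emph{format} $(p,\ell,m)$, with $p,\ell\ge1$ and $m\ge2$, if $A\subset\R^p$ and the relation $z=g_a(x)$ is expressed, for $a\in A$, by a Boolean formula in the signs of $\ell$ polynomials in $(a,x,z)$ of degree at most $m$. Only $\log(\ell m)$ will appear in our bounds. Exponentially many pieces of exponential degree, as arise in networks with piecewise polynomial activations, are therefore affordable.

\begin{lem}[Counting signatures]\label{lem:count}
The number $N$ of $(\delta,\theta)$-signatures in a family of format $(p,\ell,m)$ satisfies
$$\log N\le C\,dp\Big(\log\big(2+\tfrac1\theta+\tfrac D\delta\big)+p\log(\ell m)\Big),$$
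where $C$ is an absolute constant.
\end{lem}
\begin{proof}
Fix a triple $(c,u,t)$. By Lebourg's mean value theorem and the definition of the Clarke directional derivative, $s_{g_a}(c,u)\le t$ holds if and only if
$$g_a(y+ru)-g_a(y)\le tr\quad\textrm{whenever }r>0,~\|y-c\|<\tfrac\delta2,~\|y+ru-c\|<\tfrac\delta2.$$
This is a formula in the $p$ free variables $a$. It has one block of $d+3$ quantified variables, namely $y$, $r$, and the two function values, and it involves $2\ell+4$ polynomials of degree at most $m$. By effective quantifier elimination~\cite[Theorem~14.16]{BPR}, its truth is determined by the signs of $(\ell m)^{O(dp)}$ polynomials in $a$ of degree $m^{O(d)}$. Collect these polynomials over all triples. Any $n$ polynomials of degree at most $m'$ in $p$ variables realize at most $(O(nm'))^p$ sign vectors~\cite{Warren,BPR}. The estimate now follows from~\eqref{eqn:nets}.
\end{proof}

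\begin{thm}[Complexity on a known family]\label{thm:family}
Let $\cG$ have format $(p,\ell,m)$, and fix $\delta>0$ and $\varepsilon\in(0,L]$. There are inputs to Algorithm~\ref{alg:fields}, with
$$T=O\left(dp\Big(\log\big(2+\tfrac L\varepsilon+\tfrac D\delta\big)+p\log(\ell m)\Big)\cdot\frac{L^2}{\varepsilon^2}\right)$$
and an absolute implied constant, such that $\EE\,\cR_\delta(\bar x)\le\varepsilon$ for every $g\in\cG$ and every oracle satisfying (A1)--(A3). If moreover $g+\frac\rho2\|\cdot\|^2$ is convex and $\delta=\varepsilon^2/(\rho L)$, then $\EE\|\nabla\varphi_{1/(2\rho)}(\bar x)\|\le11\varepsilon$.
\end{thm}
\begin{proof}
Set $\theta=\varepsilon/(12L)$ and $\beta=\varepsilon/(9L^2)$. Give equal weights to the fields of the $N$ signatures occurring in $\cG$. Lemmas~\ref{lem:regret} and~\ref{lem:field} yield
$$\EE\,\cR_\delta(\bar x)\le\frac{\log N}{\beta T}+3\beta L^2+4\theta L.$$
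The right side is at most $\varepsilon$ once $T\ge27L^2\varepsilon^{-2}\log N$. Apply Lemma~\ref{lem:count} and Lemma~\ref{lem:transfer}(a).
\end{proof}

Algorithm~\ref{alg:fields} uses the format and the radius $\delta$ only through its list of fields. We can therefore put all formats and radii on one list, which gives our main result.

\begin{thm}[The convex rate on all semialgebraic functions]\label{thm:main}
Suppose that $\cX$ is semialgebraic. For each $T\ge2$ there are inputs to Algorithm~\ref{alg:fields}, depending only on $\cX$, $L$, and $T$, with the following property. For every $L$-Lipschitz semialgebraic $g$ and every $b\ge0$, there is a constant $C=C(g,\cX,L,b)$ such that, under (A1)--(A3),
$$\EE\,\sigma_\lambda(\bar x)\le C\sqrt{\frac{\log T}{T}}\qquad\textrm{for all }T\ge2\textrm{ and }\lambda\ge T^{-b}.$$
\end{thm}
\begin{proof}
For $\ell\ge2$, let $\cG_\ell$ consist of the $L$-Lipschitz functions whose graphs are described by $\ell$ polynomials of degree at most $\ell$. Treating the coefficients as parameters, we see that $\cG_\ell$ is a finite union of families of fixed format. Let $N_\ell$ be the number of its $(T^{-\ell},T^{-1})$-signatures. Lemma~\ref{lem:count} gives $\log N_\ell\le C_\ell\log T$, with $C_\ell$ independent of $T$. For every $\ell$, put the corresponding fields on the list, each with weight $2^{-\ell}/N_\ell$. Set $\beta=L^{-1}\sqrt{\log T/T}$.

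Given $g$ and $b$, let $\alpha$ and $\delta_0$ be as in Lemma~\ref{lem:transfer}(b). Choose $\ell$ so large that $g\in\cG_\ell$, $2^{-\ell}\le\delta_0$, and $\ell\alpha\ge b+1$. Since $\sigma_\lambda$ is nonincreasing in $\lambda$, we may take $\lambda=T^{-b}$. Lemmas~\ref{lem:transfer}, \ref{lem:regret}, and~\ref{lem:field}, with $\delta=T^{-\ell}$, give
$$\EE\,\sigma_\lambda(\bar x)\le\frac{\ell\log2+C_\ell\log T}{\beta T}+3\beta L^2+\frac{4L}{T}+\frac1T.$$
Each term is $O(\sqrt{\log T/T})$.
\end{proof}

The argument never tracks function values. It therefore applies to problems with no potential, such as nonconvex-nonconcave saddle point problems.

\begin{cor}[Variational inequalities]\label{cor:vi}
Theorem~\ref{thm:main} remains true if $\partial g$ is replaced, in (A2) and in the definition of $\sigma_\lambda$, by any map $\mathcal A\colon\cX\rightrightarrows\R^d$ with closed semialgebraic graph and nonempty convex values in the ball of radius $L$.
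\end{cor}
\begin{proof}
Set $\mathcal A(y)=\emptyset$ off $\cX$. Lemmas~\ref{lem:transfer}(b), \ref{lem:regret}, and~\ref{lem:field} use only the listed properties of $\partial g$. In a family of graphs of fixed format, the condition $s_{\mathcal A}(c,u)\le t$ is by definition a universal formula in $(y,\zeta)$. The proof of Lemma~\ref{lem:count} thus applies with $2d$ quantified variables. Now repeat the proof of Theorem~\ref{thm:main}, classifying the maps by the descriptions of their graphs.
\end{proof}

\subsection{Lower Bounds}

Convex examples in one dimension already show that little can be improved. Both arguments below are standard. The first is the reduction to noisy binary search used in~\cite{Foster}, and the second is a superefficiency argument.

\begin{thm}[Sharpness]\label{thm:lower}~
\begin{enumerate}
\item[(a)] Let $\cX=[0,D]$, $\varepsilon\le L/4$, and $\delta\le D/48$. Any method that ensures $\EE\,\cR_\delta(\bar x)\le\varepsilon$ under (A1)--(A3) on the family $g_a(x)=4\varepsilon|x-a|$, $a\in\cX$, needs a budget
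$$T\ge\frac{L^2}{32\varepsilon^2}\log\frac{D}{3\delta}.$$
\item[(b)] There is a semialgebraic family $\{g_a\}_{a\in[1/4,3/4]}$, with bounded oracles and $\cX=[0,1]$, such that for any method and any sequence $s_T=o(T^{-1/2})$, the set of $a$ for which $\EE\,\sigma_1(\bar x)=O(s_T)$ has measure zero.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let the oracle return $\pm L$ with mean $4\varepsilon\,\mathrm{sign}(x-a)$. We have $\cR_\delta(x)\ge4\varepsilon$ whenever $|x-a|>\delta$. Hence $|\bar x-a|\le\delta$ with probability at least $3/4$. Draw $a$ uniformly from $N\ge D/(3\delta)\ge16$ points spaced $3\delta$ apart. By Fano's inequality, the answers carry at least $\frac34\log N-\log2\ge\frac12\log N$ nats about $a$. Each answer has relative entropy at most $(4\varepsilon/L)^2$ with respect to a fair coin, and so contributes at most this much.

(b) Let $g_a$ be $1$-Lipschitz and semialgebraic, with $g_a'(x)=x-a$ for $|x-a|\le1$. Let $G(x,\xi)=x-\xi$, where $\xi$ is Bernoulli with mean $a$. Then $\sigma_1(x)\ge|x-a|$. Given $\xi_1+\dots+\xi_T$, the law of $\bar x$ does not depend on $a$, and each of the $T+1$ values of this sum has probability $O(T^{-1/2})$. Consequently
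$$\int_{1/4}^{3/4}\mathbb P_a\big(|\bar x-a|\le s\big)\,da=O(s\sqrt T)\qquad\textrm{for every }s>0.$$
By Markov's inequality, the set of $a$ with $\EE_a|\bar x-a|\le Cs_T$ has measure $O(Cs_T\sqrt T)$, which tends to zero. Take the union over integers $C$.
\end{proof}

\subsection{Convergence Guarantees for a Local Method}

Algorithm~\ref{alg:fields} is expensive between queries. We now show that the exponent $1/2$ is also attained by a method that builds no model of $g$. The price is a subpolynomial factor and a stronger assumption on the noise. In the rest of the paper, $g$ and $\cX$ are definable in an arbitrary o-minimal structure, and in addition to (A1)--(A3) we assume:
\begin{enumerate}
\item[(A4)] The oracle is defined for all $x\in\R^d$, with $\EE_\xi[G(x,\xi)]\in\partial g(x)$ and $\|G(x,\xi)\|\le L$.
\end{enumerate}
As in gradual regularization~\cite{AZ,DD18}, we solve penalized subproblems on shrinking scales. There are three differences. The penalties are norms, as in Ekeland's principle~\cite{Ekeland}. The inner solver is a random walk. Finally, a subproblem may discover a way down and return control to its parent. Definability will limit how often this happens.

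Set $f:=g+h$. The subproblems have the form
\begin{equation}\label{eqn:F}
F=f+\eta'\|\cdot-z\|,\qquad z\in\R^d,\quad 0\le\eta'\le L,
\end{equation}
so $F$ is $4L$-Lipschitz and $F-g$ is known exactly. With $U$ uniform on $[0,1]$, define
$$W(x,y):=\langle G(x+U(y-x),\xi),y-x\rangle+(F-g)(y)-(F-g)(x).$$
Then $|W(x,y)|\le4L\|y-x\|$. At almost every point of a segment, the derivative of a Lipschitz definable function along the segment is given by each of its Clarke subgradients~\cite[Theorem~5.8]{DDKL}. Hence $\EE\,W(x,y)=F(y)-F(x)$.

Fix a mesh $r>0$ and set $\tau=4Lr$. The \emph{walk} moves on the lattice $z+r\mathbb Z^d$ as follows. From $x$, it picks one of the $2d$ neighbors $y$ uniformly. It draws a Poisson$(1)$ number of independent copies $W_j$ of $W(x,y)$, and moves to $y$ with probability $\prod_j\frac12(1-W_j/\tau)$. Otherwise it stays at $x$. The expectation of this product is $\exp\big(-\frac12-\frac{F(y)-F(x)}{2\tau}\big)$. Setting $\pi:=e^{-F/\tau}$, we see that the transition kernel $\mathsf P$ satisfies
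\begin{equation}\label{eqn:balance}
\pi(x)\mathsf P(x,y)=\tfrac{1}{2d\sqrt e}\sqrt{\pi(x)\pi(y)}\qquad\textrm{for all neighbors }x,y.
\end{equation}
Thus the walk is exactly reversible, and it uses one oracle call per step on average. This Poisson device is classical in exact simulation; see e.g.~\cite{BR}. For finitely supported $\psi$, write
$$\|\psi\|_\pi^2=\sum_x\pi(x)\psi(x)^2,\qquad\cE(\psi)=\langle\psi,(I-\mathsf P)\psi\rangle_\pi=\sum_{\{x,y\}}\pi(x)\mathsf P(x,y)\big(\psi(x)-\psi(y)\big)^2.$$

The walk need not mix quickly. We will show instead that it can stall at only a few levels of $F$. The geometric input is a variant of the Yomdin--Gromov parametrization~\cite{Gromov,PW} that also controls Jacobians. The inductive scheme of the proof comes from those works.

\begin{lem}[Charts with nearly constant Jacobian]\label{lem:charts}
Consider a definable family of sets $S\subset(0,1)^k$ and maps $q\colon S\to[0,1]^m$. There is a constant $C$ such that, for each member of the family and each $\theta\in(0,\frac12)$, there are at most $C\log^{2k}(1/\theta)$ many $C^1$ diffeomorphisms $\Phi$ from $(0,1)^k$ onto disjoint open subsets of $S$ with the following properties.
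\begin{enumerate}
\item[(i)] The images cover $S$ up to a set of volume $\theta$.
\item[(ii)] The maps $\Phi$ and $q\circ\Phi$ are $C^1$, with partial derivatives bounded by $C$.
\item[(iii)] We have $\sup|\det\nabla\Phi|\le2^k\inf|\det\nabla\Phi|$.
\item[(iv)] The first coordinate of $\Phi(u)$ is an affine function of $u_1$ alone.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Every object built below belongs to one of finitely many definable families, with $\theta$ and the dyadic thresholds as additional parameters. All constants are therefore uniform. It suffices to prove (i) with $\theta$ multiplied by a constant and a power of $\log(1/\theta)$, since we may then replace $\theta$ by a small multiple of $\theta^2$. Write $x=(x',x_k)$.

After removing a null set, $S$ is open and $q$ is $C^1$. Set $\mu=\max\{1,|\partial_kq_1|,\ldots,|\partial_kq_m|\}$. On a line parallel to the last axis, each $q_j$ has a bounded number of monotone pieces. Hence $\int_S\mu\le C$, and we may discard the set $\{\mu\ge1/\theta\}$. Split the remainder into the sets $\{b\le\mu<2b\}$ for $b=1,2,4,\ldots$. Decompose each into boundedly many $C^1$ cells, on each of which $\mu$ coincides with one of the functions $1,\pm\partial_kq_1,\ldots,\pm\partial_kq_m$. Discard the cells that are not open. A remaining cell is a band
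$$\{(x',x_k):x'\in S',~a(x')<x_k<a(x')+w(x')\},$$
where $a$ and $w$ are $C^1$. We have $bw\le1$. Indeed, either $b=1$, or some $q_j$ changes by at least $bw$ along the fiber. Consequently $w|\partial_kq_j|\le2$ for all $j$.

Trim a fraction $\theta$ from both ends of every fiber, and redefine $a$ and $w$ accordingly. Discard the fibers with $w<\theta$, and split $S'$ dyadically according to the value of $w$. We are left with $O(\log^2(1/\theta))$ bands, each satisfying $\sup w\le2\inf w$. Fix one of them. Thanks to the trimming, the map
$$\tilde q(x',t):=q\big(x',a(x')+tw(x')\big)$$
is $C^1$ on a neighborhood of $S'\times[0,1]$. Moreover $|\partial_t\tilde q_j|\le2$ on $S'\times[0,1]$.

For each $x'$, the set $Y(x')=\{\nabla_{x'}\tilde q_j(x',t):t\in[0,1],\ j\le m\}\subset\R^{k-1}$ is compact. Select from it a basis of its span with maximal volume. By Cramer's rule, all elements of $Y(x')$ have coordinates in $[-1,1]$ in this basis. Definable choice therefore gives functions $t_1,\ldots,t_{k-1}\colon S'\to[0,1]$ such that each element of $Y(x')$ is a combination, with coefficients in $[-1,1]$, of the vectors $\nabla_{x'}\tilde q_j(x',t_l(x'))$. After removing a null set, $S'$ is open and each $t_l$ is $C^1$.

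Apply the inductive hypothesis to $S'$ and the map with components $a$, $w$, $t_l$, and $\tilde q_j(\cdot,t_l(\cdot))$. Each resulting chart $\Phi'$ gives a chart
$$\Phi(u',t):=\big(\Phi'(u'),\,a(\Phi'(u'))+t\,w(\Phi'(u'))\big).$$
The count and properties (i) and (iv) are immediate, and (iii) follows from $\det\nabla\Phi=w(\Phi')\det\nabla\Phi'$. In (ii), only the derivatives of $q\circ\Phi$ in $u'$ need an argument. For $i<k$, the chain rule gives
$$\big\langle\nabla_{x'}\tilde q_j(\Phi',t_l\circ\Phi'),\partial_i\Phi'\big\rangle=\partial_i\big[\tilde q_j(\Phi',t_l\circ\Phi')\big]-\partial_t\tilde q_j\cdot\partial_i(t_l\circ\Phi').$$
The right side is bounded by induction. By the choice of the $t_l$, it follows that $\partial_i(q_j\circ\Phi)=\langle\nabla_{x'}\tilde q_j(\Phi',t),\partial_i\Phi'\rangle$ is bounded for all $t$.
\end{proof}

For an integer $n\ge2$, let $Q=z+(-nr,nr)^d$ and let $Z$ be the set of lattice points in $Q$.

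\begin{lem}[Few slow modes]\label{lem:spectral}
There is a constant $C_1\ge1$, depending only on $f$ and $L$, such that the following hold for every $F$ of the form~\eqref{eqn:F}, every $r>0$, and every $n\ge2$.
\begin{enumerate}
\item[(a)] Among the functions $\psi$ supported in $Z$, the inequality
\begin{equation}\label{eqn:poincare}
\|\psi\|_\pi^2\le C_1n^2\,\cE(\psi)
\end{equation}
holds on a subspace of codimension at most $M:=C_1\log^{2d+2}n$.
\item[(b)] If $\langle\nabla F,u\rangle\ge\varepsilon/2$ almost everywhere on $Q$ for some unit vector $u$, then $\|\psi\|_\pi^2\le C_1(L/\varepsilon)^2\cE(\psi)$ for all $\psi$ supported in $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\bar\psi$ be the multilinear interpolation of $\psi$ on the lattice cubes. It is Lipschitz and vanishes off $Q$. Consider the thickened graph and the measure
$$E=\{(t,x):x\in Q,~F(x)<t<F(x)+\tau\},\qquad d\nu=\frac{e^{-t/\tau}}{\tau r^d}\,dt\,dx.$$
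The part of $E$ above one lattice cube has volume $\tau r^d$, and on it $e^{-t/\tau}$ varies by a factor of at most $e^{\sqrt d+1}$. All norms on the multilinear functions on a cube are equivalent. Together with~\eqref{eqn:balance}, this gives
\begin{equation}\label{eqn:compare}
\|\psi\|_\pi^2\le C_d\int_E\bar\psi^2\,d\nu,\qquad r^2\int_E\|\nabla\bar\psi\|^2\,d\nu\le C_d\,\cE(\psi),
\end{equation}
where $C_d$ depends only on $d$. For the same reasons, the supremum of $\bar\psi^2e^{-t/\tau}$ on the part of $E$ above a cube is at most $C_d$ times its average there. Hence any subset of $E$ with volume at most $\tau r^d/(2C_d)$ carries at most half of $\int_E\bar\psi^2\,d\nu$.

(a) The set $E$ lies in $I\times Q$ for an open interval $I$ of length $(2n\sqrt d+1)\tau$. Rescale this box to the unit cube. The rescaled sets form a definable family as $z$, $\eta'$, $nr$, $\tau$, and $I$ vary. Apply Lemma~\ref{lem:charts} with $k=d+1$, $q\equiv0$, and $\theta$ a small multiple of $n^{-d-1}$, and then scale back. We obtain $O(\log^{2d+2}n)$ charts whose images carry at least half of $\int_E\bar\psi^2\,d\nu$, for every $\psi$. The $x$-components of the charts have derivatives of size $O(nr)$.

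By (iii) and (iv), the pullback of $\nu$ under a chart $\Phi$ is within a factor $2^{d+1}$ of a multiple of $e^{-bu_1}du$, for some $b\in\R$. This product measure on the unit cube satisfies the Poincar\'e inequality with constant $1$, whatever the value of $b$. Indeed, the first nonzero Neumann eigenvalue for the weight $e^{-bu}$ on $(0,1)$ exceeds the unweighted one by $b^2/4$, and the inequality tensorizes. Thus the single linear condition $\int(\bar\psi\circ\Phi)e^{-bu_1}du=0$ implies
$$\int_{\mathrm{im}\,\Phi}\bar\psi^2\,d\nu\le C(nr)^2\int_{\mathrm{im}\,\Phi}\|\nabla\bar\psi\|^2\,d\nu.$$
Impose this condition for every chart, sum over the disjoint images, and use~\eqref{eqn:compare}.

(b) The derivative of $\bar\psi^2e^{-F/\tau}$ in the direction $u$ integrates to zero. Therefore
$$\frac{\varepsilon}{2\tau}\int\bar\psi^2e^{-F/\tau}\,dx\le2\int\bar\psi\,\langle\nabla\bar\psi,u\rangle\,e^{-F/\tau}\,dx.$$
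The $x$-marginal of $\nu$ on $E$ is a multiple of $e^{-F/\tau}dx$. The Cauchy--Schwarz inequality gives $\int_E\bar\psi^2\,d\nu\le(4\tau/\varepsilon)^2\int_E\|\nabla\bar\psi\|^2\,d\nu$. Now use~\eqref{eqn:compare} and $\tau=4Lr$.
\end{proof}

Part (b) is a version of the vector field bound used by Zhang, Liang, and Charikar~\cite{ZLC} to estimate hitting times of Langevin dynamics. Call a set $A\subset Z$ a \emph{trap} if it supports a function violating~\eqref{eqn:poincare}. Both sides of~\eqref{eqn:poincare} are additive over disjoint supports that are not joined by a lattice edge. By part (a), any collection of disjoint and nonadjacent traps therefore has at most $M$ members.

We can now state the method. Given $\varepsilon$, $\delta$, and a number $\kappa\ge\max\{L/\varepsilon,D/\delta\}$, set
\begin{gather*}
K=\left\lceil e^{\sqrt{\log\kappa\,\log\log\kappa}}\right\rceil,\qquad J=\left\lceil\frac{2\log\kappa}{\log K}\right\rceil+4,\qquad n=\left\lceil\frac{8LK^3}{\varepsilon}\right\rceil,\\
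\eta=\frac{8LK^2}{n},\qquad T_0=K^2n^2,\qquad R_i=\delta K^{J-1-i}.
\end{gather*}

\smallskip
\begin{algorithm}[H]
\KwData{Level $i\in\{1,\ldots,J\}$, center $z\in\R^d$.}
Set $F=f+i\eta\|\cdot-z\|$, $r=2R_i/n$, $\tau=4Lr$, $H=K\tau$, $x=z$.

{\bf Round} $1,\ldots,K$:
\begin{enumerate}
\item Run the walk from the lattice point nearest to $x$ until it leaves $Z$\\ or has made $T_0$ steps. Call its position $y$. If $y\notin Z$, {\bf return} $y$.
\item Let $\overline W$ be the average of $T_0$ independent copies of $W(x,y)$.\\
If $\overline W\le-2H$, set $x=y$.\\
Otherwise, if $i<J$, set $x=\mathrm{Descend}(i+1,x)$.\\
Otherwise, {\bf stop} all calls and output $\bar x=\proj_\cX(z)$.
\item If $\|x-z\|\ge R_i$, {\bf return} $x$.
\end{enumerate}
{\bf Return:} $x$.
\caption{Gradual regularization with backtracking, $\mathrm{Descend}(i,z)$}\label{alg:local}
\end{algorithm}
\smallskip

The method stores $O(J)$ vectors. On average it performs $O(d)$ arithmetic operations and $O(1)$ projections per oracle call.

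\begin{thm}[Convergence of the local method]\label{thm:local}
Suppose that $g$ and $\cX$ are definable and that (A1)--(A4) hold. There is a threshold $\kappa_0$, depending only on $g$, $\cX$, and $L$, with the following property. Let $x_0\in\cX$, $\varepsilon\le L/2$, $\delta>0$, and $\kappa\ge\max\{\kappa_0,L/\varepsilon,D/\delta\}$. Then with probability at least $1-1/\kappa$, the call $\mathrm{Descend}(1,x_0)$ outputs a point with $\cR_\delta(\bar x)\le\varepsilon$ after at most
$$\frac{L^2}{\varepsilon^2}\cdot\exp\left((4d+17)\sqrt{\log\kappa\,\log\log\kappa}\right)$$
oracle calls.
\end{thm}
\begin{proof}
Throughout, $\kappa$ is sufficiently large. Note that $K$ grows faster than any power of $\log\kappa$, while $\log T_0=O(\log\kappa)$. The parameters satisfy $\frac{\varepsilon}{2K}\le\eta\le\frac\varepsilon K$ and
\begin{equation}\label{eqn:params}
H=\eta R_i/K=\eta R_{i+1},\qquad J\eta\le\varepsilon/2,\qquad\eta R_1>LD,\qquad2\sqrt d\,R_J\le\delta/9.
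\end{equation}

\emph{Good rounds.} Consider a round that begins at $x$, and define its \emph{slab}
$$A=\{y\in Z:|F(y)-F(x)|\le4H\}.$$
Let $Y_0,\ldots,Y_{T_0}$ be the walk, continued for the analysis even if it leaves $Z$. Since $\|x-z\|<R_i$, we have $Y_0\in Z$. Moreover $|F(Y_0)-F(x)|\le\sqrt d\,\tau\le H$. Call the round \emph{good} if:
\begin{enumerate}
\item[(G1)] $F(Y_t)\le F(Y_s)+H$ for all $s\le t\le T_0$;
\item[(G2)] either $A$ is a trap, or the walk leaves $A$ by time $T_0$;
\item[(G3)] if $\overline W$ is computed, it is within $H$ of $F(y)-F(x)$;
\item[(G4)] the walk and the average together use at most $3T_0$ oracle calls.
\end{enumerate}
We bound the failure probabilities conditionally on the past. Reversibility gives $\mathsf P^t(y,y')\le\pi(y')/\pi(y)$, so (G1) fails with probability at most $T_0^2(2T_0+1)^de^{-K}$. For (G2), let $\mathsf P_A$ be the restriction of $\mathsf P$ to $A$. It is self-adjoint and has nonnegative entries, so its norm equals its largest eigenvalue. If $A$ is not a trap, this is at most $1-1/(C_1n^2)$. The probability of staying in $A$ is then
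$$(\mathsf P_A^{T_0}\mathbf 1)(Y_0)\le\|\mathsf P_A\|^{T_0}\sqrt{\pi(A)/\pi(Y_0)}\le e^{-K^2/C_1}(2n)^{d/2}e^{5K/2}.$$
In (G3), we have $|W(x,y)|\le2\sqrt d\,n\tau$, so Hoeffding's inequality bounds the failure probability by $2e^{-K^4/(8d)}$. Finally, (G4) fails with probability at most $e^{-T_0/3}$, by the Poisson tail bound. Altogether, a round is good with probability at least $1-e^{-K/2}$. The next three steps apply for as long as all rounds are good.

\emph{Descent.} We claim that any point $y$ returned by $\mathrm{Descend}(i,z)$ satisfies
\begin{equation}\label{eqn:escape}
f(y)+(i-1)\eta\|y-z\|\le f(z)-\eta R_i,
\end{equation}
and that every update of $x$ decreases $F$ by at least $H$. We argue by induction on the order in which calls return. An update made because $\overline W\le-2H$ decreases $F$ by at least $H$, by (G3). If instead $x^+=\mathrm{Descend}(i+1,x)$, the triangle inequality and~\eqref{eqn:escape} at level $i+1$ give
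$$F(x^+)\le f(x^+)+i\eta\|x^+-x\|+i\eta\|x-z\|\le F(x)-\eta R_{i+1}=F(x)-H.$$
Now observe that $F(z)=f(z)$, and that the left side of~\eqref{eqn:escape} equals $F(y)-\eta\|y-z\|$. A point returned in step~1 has $\|y-z\|\ge2R_i$, and (G1) gives $F(y)\le F(z)+2H\le F(z)+\eta R_i$. A point returned in step~3 has $\|y-z\|\ge R_i$ and $F(y)\le F(z)$. A point returned after $K$ rounds has $F(y)\le F(z)-KH=F(z)-\eta R_i$. In each case~\eqref{eqn:escape} holds.

Every $y$ satisfies $f(y)\ge g(\proj_\cX(y))\ge f(x_0)-LD$. By~\eqref{eqn:params} and~\eqref{eqn:escape}, the initial call therefore never returns. It can end only by producing an output.

\emph{Few recursive calls.} Suppose that a round finds $\overline W>-2H$. Then the walk stayed in $Z$, and (G3) gives $F(Y_{T_0})>F(x)-3H$. By (G1),
$$F(x)-4H<F(Y_{T_0})-H\le F(Y_t)\le F(Y_0)+H\le F(x)+2H\qquad\textrm{for all }t\le T_0.$$
So the walk never left the slab, and (G2) shows that the slab is a trap. Within one call, consider two rounds whose indices differ by at least $9$. The values of $F$ on their slabs differ by at least $H>\tau$, so the slabs are disjoint and nonadjacent. Hence each call makes at most $9M$ recursive calls. The recursion has depth at most $J$, so at most $N:=\lfloor K(9M)^J\rfloor$ rounds are started in total.

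\emph{Stationarity.} When the method stops, the current slab at level $J$ is a trap. Suppose that $\dist(0;\partial_{\delta/9}f(z))>\varepsilon$. Then~\eqref{eqn:params} yields a unit vector $u$ with $\langle\nabla F,u\rangle\ge\varepsilon-J\eta\ge\varepsilon/2$ almost everywhere on $Q$. Since $n\ge L/\varepsilon$, Lemma~\ref{lem:spectral}(b) rules out traps, a contradiction. Therefore
\begin{equation}\label{eqn:gold}
\dist(0;\partial_{\delta/9}f(z))\le\varepsilon.
\end{equation}
Next suppose that $s:=\|z-\bar x\|>8\delta/9$, and set $u=(z-\bar x)/s$. For $\|y-z\|\le\delta/9$, the inequality $0=h(\bar x)\ge h(y)+\langle\nabla h(y),\bar x-y\rangle$ gives $s\langle\nabla h(y),u\rangle\ge2L(s-2\delta/9)>\frac32Ls$. Every element of $\partial_{\delta/9}f(z)$ then has inner product greater than $L/2$ with $u$, contrary to~\eqref{eqn:gold}. Thus $s\le8\delta/9$. It follows that $\partial_{\delta/9}f(z)\subset\partial_\delta g(\bar x)+\partial_\delta h(\bar x)$, and so $\cR_\delta(\bar x)\le\varepsilon$.

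\emph{Conclusion.} If none of the first $N$ rounds fails to be good, the method stops within them, with a correct output, after at most $3T_0N$ oracle calls. Write $\Lambda=\sqrt{\log\kappa\,\log\log\kappa}$. We have $\log(9M)\le(2d+3)\log\log\kappa$ and $J\le5+2\Lambda^{-1}\log\kappa$, whence $(9M)^J\le e^{(4d+7)\Lambda}$. Since $n\le9LK^3/\varepsilon$, we obtain
$$3T_0N\le243K^9e^{(4d+7)\Lambda}\frac{L^2}{\varepsilon^2}\le e^{(4d+17)\Lambda}\frac{L^2}{\varepsilon^2}.$$
The probability of failure is at most $Ne^{-K/2}\le1/\kappa$.
\end{proof}

The threshold $\kappa_0$ produced by this proof is very large, and the theorem should be read as a statement about exponents. The overhead grows slowly enough that $\delta$ may decay faster than any power of $\varepsilon$. In particular, the method does not need to know the exponent $\alpha$ of Lemma~\ref{lem:transfer}.

\begin{cor}[Near-stationarity by a local method]\label{cor:local}
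Suppose that (A1)--(A4) hold and that $g$ and $\cX$ are definable in a polynomially bounded structure. Run Algorithm~\ref{alg:local} with $\delta=\exp(-\log^{3/2}(1/\varepsilon))$ and $\kappa=\max\{L/\varepsilon,D/\delta\}$. Fix any $b\ge0$. For all sufficiently small $\varepsilon$, with probability at least $1-\varepsilon$, the method makes at most $\varepsilon^{-2-o(1)}$ oracle calls and outputs a point satisfying
$$\sigma_\lambda(\bar x)\le2\varepsilon\qquad\textrm{for all }\lambda\ge\varepsilon^b.$$
\end{cor}
\begin{proof}
We have $\log\kappa\sim\log^{3/2}(1/\varepsilon)$, and hence $\sqrt{\log\kappa\,\log\log\kappa}=o(\log(1/\varepsilon))$. For small $\varepsilon$, we also have $\kappa\ge\max\{\kappa_0,1/\varepsilon\}$ and $\delta^\alpha\le\varepsilon^{b+1}$. Combine Theorem~\ref{thm:local} with Lemma~\ref{lem:transfer}(b).
\end{proof}

\end{document}
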